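# Does the Order of Operation Matter? Exact Error Exponents for Top-$K$ Learning on a Persistent Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct sample-average learning ranks queueing controls by running them one after another, in long blocks, on a queue that is never reset. Inherited congestion enters the estimates only through boundary terms, so existing guarantees leave the order of the blocks free. We show that the order changes the error probability at leading logarithmic order.

For the light-tailed $M/G/1$ workload model, we prove a joint large deviation principle for the block averages, with an explicit cost for a busy period that crosses a change of control. It follows that Top-$K$ coarse-to-fine search with budget $N$ errs with probability $\exp\{-(\mathcal E+o(1))\sqrt N\}$, where $\mathcal E$ is the value of a finite-dimensional program. For a single ranking, we characterize the orders that do as well as resetting the queue. Ordering by increasing traffic intensity does so when a unique best control is sought. For Top-$K$ retention it keeps at least a fraction $1/\sqrt2$ of the reset exponent, and no ordering rule can guarantee more. A uniformly random order has the exponent of the worst order, which can be smaller by an arbitrarily large factor. A warm-up of order $\sqrt N$ removes the effect, and one of smaller order leaves the exponent unchanged.

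## 1. Introduction

An operator who compares prices or capacities on a live queue must try them in some order, and each trial begins with the backlog left by the previous one. Nozohour Yazdi and Zhao [1] analyze a procedure of this kind. Each active control is run in one contiguous block and evaluated by a direct sample-average approximation (SAA). The best $K$ controls are then refined. A ranking causes permanent damage if it discards every *guardian*, meaning every control from which an optimizer on the finest grid can still be reached.

For an $M/M/1$ workload model, they bound the error probability by $O(1/N)$ at budget $N$. The bound is the same for every order of the blocks, and the procedure allows the order to be fixed or randomized. We ask whether the order matters and, if so, how it should be chosen.

It matters because of the way ranking errors occur. A time-average workload exceeds its mean by a fixed amount through one busy period whose height and length are of order $\sqrt N$. On a persistent trajectory, this busy period can cross a switch. It can build up under a heavily loaded control, where long busy periods are comparatively likely, and then be charged to the next control. It can also spoil the estimates of two guardians at once.

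We obtain four results.

(i) **Joint large deviations.** The workload areas of successive blocks satisfy a large deviation principle with speed $\sqrt N$. Neighboring blocks interact through a cost given by a one-dimensional concave maximization (Theorem 4.1).

(ii) **The exact error exponent.** We determine the exponent of the complete multistage procedure, including adaptive pruning and reuse of data (Theorem 4.2).

(iii) **The choice of order.** A ranking does as well as it would with resets exactly when no guardian that is good enough to be retained directly follows another such guardian or a more heavily loaded control. Increasing load has the best possible worst-case guarantee, $1/\sqrt2$ (Theorem 4.3). For selecting the best control, the exponent of every order has a closed form (Theorem 4.4).

(iv) **The necessary warm-up.** Discarding observations helps only on the scale $\sqrt N$. We find the exact threshold for selection problems in which the control preceding the optimizer is not its closest competitor (Theorem 4.5).

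### 1.1 Related literature and positioning

The closest probabilistic work concerns a queue under one fixed control. Borovkov, Boxma, and Palmowski [2] study the area under the workload during a busy period. Duffy and Meyn [3] describe the most likely paths to overestimation of a mean. Blanchet, Glynn, and Meyn [4] establish the Weibull-type upper tail of the $M/M/1$ empirical mean. Duffy and Meyn [5] identify the constant for the busy-period area of a general light-tailed random walk, together with the linearly varying exponential tilt that produces it. Arendarczyk, Dębicki, and Mandjes [6] treat Brownian storage, and Bazhba, Blanchet, Rhee, and Zwart [7] give a sample-path principle for additive functionals of a reflected random walk.

The speed $\sqrt N$, the single-control constant $c_a$ below, the linear tilt, and the decomposition into busy cycles all come from this literature. Those papers keep the dynamics fixed. Ranking on one trajectory requires the joint law of the areas on the two sides of a change in the dynamics. The resulting cost is neither additive nor, in general, monotone.

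Glynn and Juneja [8] and Blanchet, Liu, and Zwart [9] obtain false-selection asymptotics for independently simulated systems, where order has no role. Carryover between treatments is central to switchback experiments. Hu and Wager [10] study estimation error and burn-in under geometric mixing, and Li, Johari, Kuang, and Wager [11] prove central limit theorems for queues of bounded length. The effect studied here comes from the unbounded workload and concerns rare ranking errors. To our knowledge, the switching cost and the ordering results have not appeared before.

Section 2 gives the model and Section 3 the procedure. Section 4 contains the results and proofs. Section 5 evaluates the formulas on a benchmark of [1], and Section 6 discusses their scope.

## 2. Persistent Workload Model and Direct SAA

Let $\mathcal U$ be a finite set of actions. Under action $a$, jobs arrive in a Poisson stream of rate $\lambda_a>0$, and the workload $W$ drains at speed $\mu_a>\lambda_a$. Work requirements are independent copies of a positive variable $\zeta$ with mean one, independent of the arrivals. The *load* of $a$ is $\rho_a=\lambda_a/\mu_a$. The queue starts empty, and unfinished work is preserved when the action changes.

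Cost accrues at rate $W+\kappa_a$, and each arrival earns $p_a$. The steady-state cost rate is therefore
$$f(a)=\overline W_a+\kappa_a-p_a\lambda_a ,$$
where $\overline W_a$ is the stationary mean workload. The direct SAA estimate $\widehat f(a)$ is the total recorded cost under $a$ divided by the total recorded time under $a$.

Put
$$M(u)=\mathbb E e^{u\zeta},\qquad \psi_a(u)=\lambda_a\{M(u)-1\}-\mu_a u .$$
We assume Cramér's condition throughout: for some $\bar\theta>0$, the function $M$ is finite in a neighborhood of $[0,\bar\theta]$ and each $\psi_a$ has a root $\theta_a\in(0,\bar\theta)$. Since
$$\psi_a(u)=-\mu_a u\{1-\rho_a\chi(u)\},\qquad \chi(u):=\frac{M(u)-1}{u},\tag{1}$$
and $\chi$ is strictly increasing, a higher load means a smaller $\theta_a$. The model verified in [1] has exponential work, for which $\theta_a=1-\rho_a$.

As in [1], actions change immediately after arrivals. A *step* consists of an arriving job and the gap until the next arrival, so each step is governed by one action. We omit the initial idle gap, which carries no workload and affects no limit below. A step is *fresh* if its job finds the queue empty. A *busy cycle* runs from one fresh step up to the next. By *area* we mean the time integral of $W$.

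The net input of a step under $a$ has moment generating function $e^{-\gamma_a(u)}$, where
$$\gamma_a(u)=\log\frac{\lambda_a+\mu_a u}{\lambda_aM(u)} .$$
This function is strictly concave and vanishes at $0$ and $\theta_a$. Set $u_0=\frac12\min_a\theta_a$ and $\gamma_0=\min_a\gamma_a(u_0)>0$. For any deterministic assignment of actions to $j$ steps, Markov's inequality gives
$$\mathbb P(\text{net input of the $j$ steps}\ge v)\le e^{-u_0v-j\gamma_0}.\tag{2}$$

A *schedule* is a deterministic list of blocks with actions $a_1,\dots,a_n$, where $n$ is fixed. Block $i$ has $(\lambda_{a_i}t_i+o(1))N$ recorded steps, with $t_i>0$. Its duration divided by $N$ tends to $t_i$, and fixed deviations from this limit have probability exponentially small in $N$.

To include warm-up, we allow block $i\ge2$ to be preceded by $k_{i,N}$ unrecorded steps under $a_i$, where $k_{i,N}/\sqrt N\to\omega_i\in[0,\infty)$. The procedure of [1] has $k_{i,N}=0$. The normalized excess areas are
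$$Z_{i,N}=\frac1N\int_{\text{block }i}W(s)\,ds-t_i\overline W_{a_i},\qquad Z_N=(Z_{1,N},\dots,Z_{n,N}).$$

## 3. Top-$K$ Learning with a Specified Order

Fix grids $\mathcal U_0,\dots,\mathcal U_L\subseteq\mathcal U$, nonempty child sets linking consecutive grids, retention counts $K_\ell\ge1$, and weights $0<w_0<\dots<w_L$. A learning cycle contains $D$ arrivals. The procedure of [1] is as follows.

**Step 1.** Make every action of $\mathcal U_0$ active.

**Step 2.** At stage $\ell$, put the active actions in some order. Run each in one block until its cumulative number of recorded cycles is $\lceil Nw_\ell\rceil$.

**Step 3.** Rank the active actions by their cumulative SAA estimates, with a fixed rule for ties.

**Step 4.** If $\ell<L$, retain the best $K_\ell$ actions, or all of them if there are fewer, and activate their children. If $\ell=L$, retain and return the best action $\widehat a_N$.

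An *ordering rule* draws the order in Step 2 from a distribution that may depend on earlier orders and retained sets, but not on $N$ or on other data. This includes fixed orders, sorting by load, and uniformly random orders.

A *plan* $\pi$ specifies, at each stage, an order that the rule can produce and a retained set of the prescribed size. There are finitely many plans, and each determines a schedule. A plan is *wrong* if its final action does not minimize $f$ on $\mathcal U_L$.

Our benchmark is the same procedure with the workload removed at the start of each block. We mark its quantities with the superscript "res". They do not depend on the order.

## 4. Theoretical Guarantees

We first define the cost of a busy period that crosses a switch and prove that it governs the block areas. We then pass from block areas to the error probability of the procedure. The last two subsections use the result to choose the order and the warm-up. The letter $C$ denotes a finite constant, independent of $N$, that may change between occurrences.

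### 4.1 The cost of crossing a switch

Define
$$\Psi_a(u)=-\int_0^u\psi_a(v)\,dv,\qquad c_a=2\sqrt{\Psi_a(\theta_a)} .$$
The constant $c_a$ is the one in [5]. We split it into a *rise* and a *fall*:
$$R_a(u)=2\,\mathrm{sgn}(\theta_a-u)\sqrt{\Psi_a(\theta_a)-\Psi_a(u)},\quad 0\le u\le\bar\theta,$$
$$F_b(u)=2\sqrt{\Psi_b(u)},\quad 0\le u\le\theta_b .$$
For $x,y,\omega\ge0$, put
$$H^\omega_{ab}(x,y)=\max_{0\le u\le\theta_b}\left\{\sqrt x\,R_a(u)+\omega\gamma_b(u)+\sqrt y\,F_b(u)\right\},\tag{3}$$
$$J^\omega_{ab}(x,y)=\min\left\{H^\omega_{ab}(x,y),\ c_a\sqrt x+c_b\sqrt y\right\}.\tag{4}$$
Both functions are continuous. We will see that $H$ is the cost of one busy period with area $xN$ before a switch from $a$ to $b$ and recorded area $yN$ after it. The second term of (4) is the cost of using two separate busy periods.

**Lemma 4.1 (Properties of the switching cost).** Write $J=J^\omega_{ab}$.

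(a) The functions $R_a$ and $F_b$ are concave and continuously differentiable. We have $R_a(0)=c_a$, $R_a'(0)=0$, and $R_a'<0$ on $(0,\bar\theta]$. Also $F_b(\theta_b)=c_b$, $F_b'(\theta_b)=0$, and $F_b'>0$ on $[0,\theta_b)$.

(b) We have
$$\max\{c_a\sqrt x,\ F_b(\theta_a\wedge\theta_b)\sqrt y\}\le J(x,y)\le c_a\sqrt x+c_b\sqrt y .$$
If $\omega=0$, then $J=H^0_{ab}$ and the upper bound is strict for $x,y>0$.

(c) The function $J$ is nondecreasing in $y$. For $x',y'\ge0$,
$$J(x+x',y+y')\le J(x,y)+c_a\sqrt{x'}+c_b\sqrt{y'} .$$

(d) If $\rho_a\le\rho_b$, then $J(x,y)\ge(c_a^2x+c_b^2y)^{1/2}$. Equality holds if $\rho_a=\rho_b$ and $\omega=0$.

*Proof.* (a) Differentiation gives $R_aR_a'=2\psi_a$ and $F_bF_b'=-2\psi_b$. At the zeros of $R_a$ and $F_b$, Taylor expansion gives the continuous extensions
$$R_a'(\theta_a)=-\sqrt{2\psi_a'(\theta_a)},\qquad F_b'(0)=\sqrt{2(\mu_b-\lambda_b)} .$$
This proves the statements about first derivatives. Next,
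$$R_a^3R_a''=2\psi_a'R_a^2-4\psi_a^2,\qquad F_b^3F_b''=-2\psi_b'F_b^2-4\psi_b^2 .$$
The first right-hand side vanishes at $\theta_a$ and has derivative $2\psi_a''R_a^2\ge0$, so its sign is opposite to that of $R_a$. The second vanishes at $0$ and has derivative $-2\psi_b''F_b^2\le0$. Hence both functions are concave.

(b) For the lower bounds, take $u=0$ and $u=\theta_a\wedge\theta_b$ in (3). The other claims follow from $R_a\le c_a$ and $F_b\le c_b$, where equality holds only at $u=0$ and $u=\theta_b$, respectively.

(c) Use $R_a\le c_a$, $0\le F_b\le c_b$, and subadditivity of the square root.

(d) The functions $\Psi_a/\Psi_a(\theta_a)$ and $\Psi_b/\Psi_b(\theta_b)$ are distribution functions on $[0,\theta_a]$ and $[0,\theta_b]$. By (1), the ratio of the second density to the first is proportional to
$$\frac{(1-\rho_b\chi(u))^+}{1-\rho_a\chi(u)},\qquad 0<u<\theta_a .$$
This ratio is nonincreasing, so the second distribution function is at least the first. Equivalently,
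$$\{R_a(u)/c_a\}^2+\{F_b(u)/c_b\}^2\ge1,\qquad 0\le u\le\theta_b,\tag{5}$$
and $R_a\ge0$ on this interval.

We may assume $q:=(c_a^2x+c_b^2y)^{1/2}>0$. Choose $u$ with $F_b(u)/c_b=c_b\sqrt y/q$. Then (5) gives $R_a(u)/c_a\ge c_a\sqrt x/q$, so $H^\omega_{ab}\ge q$. The second term of (4) is also at least $q$. For equal loads, (5) is an identity, and Cauchy–Schwarz gives $H^0_{ab}\le q$. ∎

### 4.2 Joint large deviations on a persistent trajectory

**Lemma 4.2 (One busy period across a switch).** Start with an empty queue. Run $r\ge1$ steps under $a$ and all later steps under $b$, and fix $k\ge0$. Let $\mathcal B$ be the event that none of the steps $2,\dots,r+k+1$ is fresh. Let $X$ be the area in the first $r$ steps, and let $Y$ be the area of the first busy period after step $r+k$.

Let $u\in[0,\theta_b]$, $0\le x^-<x^+\le\infty$, and $y\ge0$. Put $x^*=x^-$ if $u\le\theta_a$. Otherwise assume $x^+<\infty$ and put $x^*=x^+$. Then, for every integer $S\ge1$,
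$$\mathbb P(\mathcal B,\ x^-\le X\le x^+,\ Y\ge y)\le CS^2e^{-\sqrt{x^*}R_a(u)-k\gamma_b(u)-\sqrt yF_b(u)}+Ce^{-S/C},\tag{6}$$
where $C$ depends only on the model. Moreover, the area $\xi_b$ of a busy period run entirely under $b$ satisfies
$$\mathbb P(\xi_b\ge y)\le C(1+\sqrt y)e^{-c_b\sqrt y}.\tag{7}$$

*Proof.* Let $T_1$ and $T_2$ be the starting times of steps $r+1$ and $r+k+1$. The input consists of four independent parts:

- the net input $\Xi^-(v)$ on $[T_1-v,T_1)$, extended into the past by fictitious steps under $a$;
- the net input $\Sigma$ of the $k$ intermediate steps;
- the job $\zeta'$ arriving at $T_2$;
- the net input $\Xi^+(v)$ on $(T_2,T_2+v]$.

The processes $\Xi^-$ and $\Xi^+$ are Lévy processes with cumulants $\psi_a$ and $\psi_b$.

Fix integers $s,t\ge1$ and deterministic Lipschitz functions $\vartheta^-:[0,s]\to[0,\bar\theta]$ and $\vartheta^+:[0,t]\to[0,\bar\theta]$ with $\vartheta^\pm(0)=u$. Define
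$$\Lambda=\int_{(0,s]}\vartheta^-d\Xi^-+u(\Sigma+\zeta')+\int_{(0,t]}\vartheta^+d\Xi^+ .$$
By independence and the exponential formula for Poisson integrals,
$$\mathbb Ee^\Lambda=M(u)\exp\left\{\int_0^s\psi_a(\vartheta^-)-k\gamma_b(u)+\int_0^t\psi_b(\vartheta^+)\right\}.\tag{8}$$

On $\mathcal B$, write the busy period as $[T_1-\tau^-,T_2+\tau^+]$, and suppose that $\lceil\tau^-\rceil=s$ and $\lceil\tau^+\rceil=t$. During a busy period, increments of $W$ equal the net input. Integration by parts therefore gives
$$\Lambda\ge\int_0^{\tau^-}(\vartheta^-)'(v)\,W(T_1-v)\,dv-\int_0^{\tau^+}(\vartheta^+)'(v)\,W(T_2+v)\,dv-\bar\theta(\mu_a+\mu_b).\tag{9}$$
Indeed, the boundary terms $uW(T_1-)$, $u\{W(T_2)-W(T_1-)\}$, and $-uW(T_2)$ cancel. The last term of (9) accounts for $(\tau^-,s]$ and $(\tau^+,t]$.

Take $\vartheta^+(v)=u(1-v/t)$. When Markov's inequality is applied using (8) and (9), the part after $T_2$ contributes at least
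$$\frac{uy}{t}+\frac{t\Psi_b(u)}{u}\ge\sqrt y\,F_b(u)$$
to the decay exponent. For $u=0$ its contribution is zero, as required.

For the part before $T_1$, put $\Phi=\Psi_a(\theta_a)-\Psi_a(u)\ge0$. There are three cases.

- If $u<\theta_a$, take $\vartheta^-(v)=u+(\theta_a-u)v/s$. The contribution is at least
$$\frac{(\theta_a-u)x^-}{s}+\frac{s\Phi}{\theta_a-u}\ge\sqrt{x^-}R_a(u).$$
- If $u=\theta_a$, take $\vartheta^-\equiv\theta_a$. The contribution is zero.
- If $u>\theta_a$, take $\vartheta^-(v)=\max\{\theta_a,u-\beta v\}$ with $\beta=\sqrt{\Phi/x^+}$. The contribution is at least $-\beta x^+-\Phi/\beta=\sqrt{x^+}R_a(u)$.

Summing over $s,t\le S$ gives the first term of (6). For the other pairs, repeat the argument with the constant tilt $u_0$. It bounds the probability for the pair $(s,t)$ by $Ce^{-(s+t)/C}$, and summation gives the second term.

For (7), omit the parts before $T_2$, so that $W(T_2)=\zeta'$, and take $u=\theta_b$. The same argument gives the bound $CSe^{-c_b\sqrt y}+Ce^{-S/C}$. Choose $S$ to be a sufficiently large multiple of $\lceil1+\sqrt y\rceil$. ∎

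The next lemma is the known fixed-control behavior, in the form we need. Its proof uses the truncation method of Nagaev [12].

**Lemma 4.3 (A stretch without switches).** Let $\mathcal A_m$ be the area in $m$ steps under $a$, starting empty. Fix $v>0$ and $B<\infty$. Uniformly in $m\le BN$,
$$\mathbb P(\mathcal A_m\ge m\overline W_a/\lambda_a+vN)\le e^{-(c_a\sqrt v-o(1))\sqrt N},$$
$$\mathbb P(\mathcal A_m\le m\overline W_a/\lambda_a-vN)\le Ce^{-N/C}.$$

*Proof.* Let $\eta_j$ and $\xi_j$ be the number of steps and the area of the $j$th busy cycle. These pairs are i.i.d., and $\eta_j$ has an exponential tail by (2). The renewal-reward theorem and Wald's identity give $\mathbb E\xi/\mathbb E\eta=\overline W_a/\lambda_a$.

Put $r^\pm=\lceil(m/\mathbb E\eta\pm\delta N)^+\rceil$. Except with probability $Ce^{-N/C}$, the first $m$ steps contain the first $r^-$ cycles and lie within the first $r^+$ cycles. Fix $0<q<v$ and take $\delta$ small. It remains to bound deviations of size $qN$ for sums of $r^\pm$ centered areas. The lower deviation is exponentially unlikely because the areas are nonnegative and square integrable.

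For the upper deviation, fix $0<c'<c_a$ and put $\alpha=c'/\sqrt{qN}$. Since $\alpha(\xi\wedge qN)\le c'\sqrt\xi$, inequality (7) gives
$$\mathbb Ee^{\alpha(\xi\wedge qN)}\le1+\alpha\mathbb E\xi+\alpha^2\mathbb E[\xi^2e^{c'\sqrt\xi}]\le e^{\alpha\mathbb E\xi+C\alpha^2}.$$
Consequently,
$$\mathbb P\Big(\sum_{j\le r^+}(\xi_j-\mathbb E\xi)\ge qN\Big)\le r^+\mathbb P(\xi>qN)+e^{-c'\sqrt{qN}+Cr^+\alpha^2}.$$
Here $r^+\alpha^2$ is bounded. Apply (7), and then let $c'\uparrow c_a$ and $q\uparrow v$. ∎

**Theorem 4.1 (Large deviations of the block areas).** For every schedule, $Z_N$ satisfies the large deviation principle on $\mathbb R^n$ with speed $\sqrt N$ and rate function
$$I(z)=\min\left\{\sum_{i=1}^{n-1}J^{\omega_{i+1}}_{a_ia_{i+1}}(x_i,y_{i+1})+c_{a_n}\sqrt{x_n}\ :\ x,y\in\mathbb R_+^n,\ y_1=0,\ x+y=z\right\}.\tag{10}$$
The function $I$ is infinite outside $\mathbb R^n_+$ and continuous on $\mathbb R_+^n$. It has compact level sets and vanishes only at zero.

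*Proof.* Writing $y_i=s_iz_i$ with $s_i\in[0,1]$ expresses $I$ as the minimum of a continuous function over a fixed compact set. This proves continuity. Lemma 4.1(b) gives $I(z)\ge C^{-1}\max_i\sqrt{z_i}$, which proves the last two assertions.

*Upper bound.* By (2), the probability that some busy cycle contains more than $N^{3/4}$ steps of the schedule is at most $CNe^{-\gamma_0N^{3/4}}$. This is negligible at speed $\sqrt N$, so we exclude that event.

Let $j_i$ and $j_i'$ be the first and last fresh recorded steps of block $i$. Split the area of the block as $Y_i+V_i+X_i$, corresponding to the recorded steps before $j_i$, the steps $j_i,\dots,j_i'-1$, and the remaining steps. We have $Y_1=0$.

There are at most $(CN)^{2n}$ possible values of these indices. Fix one choice, and cut the sequence of steps at the chosen indices. On the event that this choice is realized, each piece begins with an empty queue. The quantities $V_i$, the pairs $(X_i,Y_{i+1})$, and $X_n$ can then be computed from disjoint pieces, each started empty. The probability that the choice is realized and these quantities lie in given sets is thus at most a product of one probability for each piece.

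The piece for $V_i$ has $(\lambda_{a_i}t_i+o(1))N$ steps and is covered by Lemma 4.3. The piece for $X_n$ is covered by (7).

Consider the piece for $(X_i,Y_{i+1})$, and write $a=a_i$, $b=a_{i+1}$, and $k=k_{i+1,N}$. If none of the first $k+1$ steps after the switch is fresh, (6) applies, and we take $S=N$. Otherwise $Y_{i+1}$ is at most the area of a busy period under $b$ started at one of those steps. Such a busy period is independent of the steps that determine $X_i$. In this second case, the probability of $X_i\ge x^-$ and $Y_{i+1}\ge y$ is at most
$$(k+1)\,\mathbb P(\xi_a\ge x^-)\,\mathbb P(\xi_b\ge y).$$

Now consider the vector with components $X_i/N$, $Y_i/N$, and $V_i/N-t_i\overline W_{a_i}$. Take a small box around a point $(x,y,v)$, and use in (6) the maximizer of (3) at that point. Letting $N\to\infty$ and then shrinking the box gives a decay rate of at least
$$\sum_{i<n}J^{\omega_{i+1}}_{a_ia_{i+1}}(x_i,y_{i+1})+c_{a_n}\sqrt{x_n}+\sum_{i\le n}c_{a_i}\sqrt{v_i}.\tag{11}$$
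The rate is infinite if some $v_i<0$.

The same estimates show that the vector is exponentially tight. For this purpose, apply (6) with $x^+=\infty$, taking $u=0$ for $X_i$ and $u=u_0$ for $Y_{i+1}$. Covering compact sets by boxes now gives the upper bound for closed sets, with rate (11). By Lemma 4.1(c), absorbing each $v_i$ into $x_i$ does not increase (11). Hence (11) is at least $I(x+y+v)$, which proves the upper bound for $Z_N$.

*Lower bound.* By continuity, it suffices to consider vectors $x,y$ whose coordinates, other than $y_1$, are positive. We construct a law $\mathbb Q_N$ for the steps under which $Z_N\to x+y$ in probability, and whose relative entropy divided by $\sqrt N$ tends to the objective in (10). The lower bound for open sets then follows from the entropy inequality
$$\mathbb Q_N(O)\log\frac1{\mathbb P(O)}\le\mathrm{KL}(\mathbb Q_N\|\mathbb P)+\log2,$$
which holds for every event $O$.

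Under $\mathbb Q_N$ the steps remain independent. They are modified only in finitely many deterministic windows of $O(\sqrt N)$ steps.

A *phase* under action $a$ is specified by a continuous tilt $\vartheta:[0,T]\to[0,\bar\theta]$. Its $j$th step uses the value $\vartheta=\vartheta(s_j)$, where $\int_0^{s_j}\lambda_aM(\vartheta(s))\,ds=j/\sqrt N$. The work of that step has law $e^{\vartheta z}\mathbb P(\zeta\in dz)/M(\vartheta)$, and its gap has rate $\lambda_aM(\vartheta)$. The relative entropy of the step is $\{\vartheta M'(\vartheta)+1-M(\vartheta)\}/M(\vartheta)$.

Scale time, work, and entropy by $\sqrt N$. The steps have uniformly bounded variances, so Kolmogorov's maximal inequality applies to the partial sums of work and of gaps. It shows that the net input converges uniformly, in probability, to a path with velocity $\psi_a'(\vartheta(s))$. The entropy of the phase converges to
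$$\int_0^T\{\vartheta\psi_a'(\vartheta)-\psi_a(\vartheta)\}\,ds .\tag{12}$$

Consider a switch from $a$ to $b$ with target areas $x,y>0$, at which $H$ attains the minimum in (4). By Lemma 4.1(a), the expression in (3) has positive derivative at $0$ and negative derivative at $\theta_b$. A maximizer $u$ is therefore interior. Its first-order condition reads
$$h_2=h_1-\omega\gamma_b'(u),\qquad h_1:=-\sqrt xR_a'(u)>0,\qquad h_2:=\sqrt yF_b'(u)>0 .$$
We join three segments.

1. *Rise, in the last steps before the switch.* Suppose $u\ne\theta_a$. Put $\beta=R_a(u)/(2\sqrt x)$, and use $\vartheta(s)=\theta_a-\beta s$ until it reaches $u$. The limit path $\phi=-\psi_a(\vartheta)/\beta$ is nonnegative, starts at $0$, and ends at $h_1$. Its area is $R_a(u)^2/(4\beta^2)=x$. By (12), its entropy is
$$\int(\vartheta\phi'+\beta\phi)=uh_1+2\beta x=uh_1+\sqrt xR_a(u).$$
If $u=\theta_a$, use the constant tilt $\theta_a$ until the path reaches $h_1=\sqrt{2x\psi_a'(\theta_a)}$. The area is again $x$, and the entropy formula remains valid.

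2. *Bridge, in the unrecorded steps.* Tilt the work by $u$, and give the gaps rate $\lambda_b+\mu_bu$. Each step has mean net input $-\gamma_b'(u)$ and entropy $\gamma_b(u)-u\gamma_b'(u)$. The limit path moves linearly from $h_1$ to $h_2$, with entropy $u(h_2-h_1)+\omega\gamma_b(u)$.

3. *Fall, in the first recorded steps.* Put $\beta'=F_b(u)/(2\sqrt y)$, and use $\vartheta(s)=u-\beta's$ until it reaches $0$. The path $-\psi_b(\vartheta)/\beta'$ is nonnegative and goes from $h_2$ to $0$. Its area is $y$, and its entropy is $-uh_2+\sqrt yF_b(u)$.

The three entropies sum to $H^\omega_{ab}(x,y)$. The third segment alone, started at $u=\theta_b$, is an excursion from $0$ to $0$ with area $y$ and entropy $c_b\sqrt y$. We place such excursions in disjoint windows inside the blocks to supply $x_n$, and to supply both areas at any switch where the second term of (4) is smaller.

It remains to control the unmodified stretches. Split them so that each has one action and is entirely recorded or entirely unrecorded. Suppose that a stretch starts with workload $o_P(\sqrt N)$. Its workload differs from that of an empty-start copy by at most the initial value. Because the drift is negative, the two coincide after time $o_P(\sqrt N)$. By Lemma 4.3, the area of the stretch is $\overline W_a/\lambda_a$ times its number of steps, up to $o_P(N)$. By (2), its terminal workload is again $o_P(\sqrt N)$.

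The reflection map is Lipschitz in the uniform norm. A window entered with workload $o_P(\sqrt N)$ therefore follows the prescribed nonnegative path and ends with workload $o_P(\sqrt N)$. Induction over stretches and windows gives $Z_N\to x+y$ under $\mathbb Q_N$. ∎

With resets, the blocks are independent, and the case $n=1$ gives the rate function
$$I^{\rm res}(z)=\sum_ic_{a_i}\sqrt{z_i},\qquad z\in\mathbb R_+^n .$$

**Corollary 4.1 (Comparison with resets).** Every schedule satisfies $I\le I^{\rm res}$. If $\rho_{a_1}\le\dots\le\rho_{a_n}$, then also $I\ge I^{\rm res}/\sqrt2$.

*Proof.* For the first claim, take $y=0$ in (10). For the second, Lemma 4.1(d) shows that the objective in (10) is at least
$$2^{-1/2}\sum_ic_{a_i}(\sqrt{x_i}+\sqrt{y_i})\ge I^{\rm res}(z)/\sqrt2 .\qquad∎$$

### 4.3 The exact error exponent of the procedure

Let $I_\pi$ be the rate function of the schedule determined by a plan $\pi$. For an action $a$ that is active at stage $\ell$, put
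$$f_\ell^z(a)=f(a)+\frac{\lambda_a}{Dw_\ell}\sum z_i ,$$
where the sum runs over the blocks of $a$ in stages $0,\dots,\ell$. Let $\mathcal C_\pi$ be the polyhedron of vectors $z\ge0$ such that $f^z_\ell(a)\le f^z_\ell(a')$ whenever $\pi$ retains $a$ and discards $a'$ at stage $\ell$.

**Theorem 4.2 (Exact exponent).** If a wrong plan exists, then
$$\lim_{N\to\infty}\frac{-1}{\sqrt N}\log\mathbb P\Big(f(\widehat a_N)>\min_{\mathcal U_L}f\Big)=\mathcal E:=\min_{\pi\ \rm wrong}\ \min_{z\in\mathcal C_\pi}I_\pi(z).\tag{13}$$
Moreover, $\mathcal E\le\mathcal E^{\rm res}<\infty$. We have $\mathcal E>0$ if and only if the procedure, run with exact objective values, returns an optimizer under every resolution of ties.

*Proof.* Generate all schedules from one sequence of work requirements and unit exponential variables. The probability that the procedure follows $\pi$ is a product of two factors. The first is the probability of drawing its orders, a positive constant. The second is the probability that the deterministic schedule of $\pi$ produces rankings that select its retained sets.

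Fix $\varepsilon>0$ and $B<\infty$. On $\{|Z_N|\le B\}$, all estimates are within $\varepsilon$ of $f_\ell^{Z_N}$, unless a block duration has an exponentially unlikely deviation. Apply Theorem 4.1 to the closed set obtained by relaxing the ranking inequalities by $2\varepsilon$. Then let $B\to\infty$ and $\varepsilon\to0$. Since $I_\pi$ has compact level sets, the second factor has decay rate at least $\min_{\mathcal C_\pi}I_\pi$.

Conversely, take $z\in\mathcal C_\pi$. Because the weights increase strictly, every active action has a new block at each stage. For each action discarded at stage $\ell$, add $\delta^{L+1-\ell}$ to the coordinate of that block. For small $\delta$, this addition dominates all earlier ones, so every ranking inequality becomes strict. Apply the lower bound of Theorem 4.1 to a small neighborhood of the perturbed point, and let $\delta\to0$. Continuity of $I_\pi$ gives the matching rate. Summing over the finitely many wrong plans proves (13).

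Each $\mathcal C_\pi$ is nonempty, since we can give the discarded actions sufficiently large coordinates, one stage at a time. Hence $\mathcal E$ is finite. The proof applies equally with resets, and Corollary 4.1 gives $\mathcal E\le\mathcal E^{\rm res}$. Finally, $\mathcal E=0$ exactly when $0\in\mathcal C_\pi$ for some wrong plan. ∎

The guardian-separation hypothesis of [1] implies $\mathcal E>0$. Thus (13) sharpens the $O(1/N)$ bound of that paper to the exact logarithmic asymptotics.

**Corollary 4.2 (Randomization).** Drawing each order uniformly at random gives the smallest exponent among all ordering rules.

*Proof.* The minimum in (13) is then taken over plans with all possible orders. ∎

### 4.4 Guardian retention and the choice of order

We now solve (13) for a single ranking without warm-up. This covers the first pruning stage and flat SAA. Each action $a$ in an active set $A$ is run once, with $t_a=Dw_0/\lambda_a$, and the best $K$ are retained.

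Let $G\subset A$ be the set of guardians. Assume that there are at least $K$ nonguardians, and let $\nu$ be the $K$th smallest of their costs. Call a guardian $g$ *competitive* if $f(g)<\nu$. We assume that the set $G^+$ of competitive guardians is nonempty, which is the positive-margin condition of [1]. We also assume that no guardian has cost exactly $\nu$.

Write $f^z(a)=f(a)+z_a/t_a$, and let $\nu^z$ be the $K$th smallest nonguardian value of $f^z$. The proof of Theorem 4.2 shows that, under an order $\sigma$, the probability of losing every guardian has exponent
$$\mathcal E(\sigma)=\min_{z\in\mathcal C}I_\sigma(z),\qquad \mathcal C=\{z\ge0:\ f^z(g)\ge\nu^z\text{ for all }g\in G\}.$$
Put $d_g=t_g\{\nu-f(g)\}$ for $g\in G^+$, and $d_a=0$ for the other actions. Then $d\in\mathcal C$, and $z\ge d$ for every $z\in\mathcal C$. Hence
$$\mathcal E^{\rm res}=\sum_{g\in G^+}c_g\sqrt{d_g}.$$

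**Theorem 4.3 (Which orders lose accuracy).**

(a) We have $\mathcal E(\sigma)=\mathcal E^{\rm res}$ if and only if no competitive guardian immediately follows either another competitive guardian or an action of strictly higher load.

(b) Every order of nondecreasing load satisfies $\mathcal E(\sigma)\ge\mathcal E^{\rm res}/\sqrt2$. If there is only one competitive guardian, it satisfies $\mathcal E(\sigma)=\mathcal E^{\rm res}$.

(c) The constant $1/\sqrt2$ is best possible, even for orders chosen with full knowledge of $f$ and $G$.

*Proof.* (a) Suppose that the condition holds, and let $g\in G^+$ occupy position $i$. By Lemma 4.1(b), the term of (10) following this block is at least $c_g\sqrt{x_i}$. The preceding term, if there is one, is at least $c_g\sqrt{y_i}$, because the preceding action has a root at least $\theta_g$. Together these terms are at least $c_g\sqrt{z_g}\ge c_g\sqrt{d_g}$. Different competitive guardians use different terms, so $\mathcal E(\sigma)\ge\mathcal E^{\rm res}$.

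Next suppose that $g,g'\in G^+$ are adjacent. Take $z=d$, assign $d_g$ and $d_{g'}$ to their common switch, and set all other $y_i$ to zero. The strict inequality in Lemma 4.1(b) gives $\mathcal E(\sigma)<\mathcal E^{\rm res}$.

Finally, suppose that $g\in G^+$ follows an action $a\notin G^+$ with $\theta_a<\theta_g$. Put $z_a=\varepsilon^2$, and put $z_{g'}=d_{g'}+t_{g'}\varepsilon^2/t_a$ for every $g'\in G^+$. Set the other coordinates to zero. Since $\nu^z\le\nu+\varepsilon^2/t_a$, we have $z\in\mathcal C$ for small $\varepsilon$.

Fix $u_1\in(\theta_a,\theta_g)$. We have $R_a\le R_a(u_1)<0$ on $[u_1,\theta_g]$, and $F_g\le F_g(u_1)<c_g$ on $[0,u_1]$. For small $\varepsilon$, it follows that
$$J^0_{ag}(\varepsilon^2,z_g)\le c_g\sqrt{z_g}-\varepsilon|R_a(u_1)| .$$
Thus $I_\sigma(z)\le\mathcal E^{\rm res}-\varepsilon|R_a(u_1)|+O(\varepsilon^2)<\mathcal E^{\rm res}$.

(b) Apply Corollary 4.1 and part (a).

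(c) Take $K=1$, one nonguardian, and $2j$ competitive guardians of equal cost. Give all actions the same arrival rate and speed, and normalize $c_g\sqrt{d_g}=1$. Then $\mathcal E^{\rm res}=2j$. In any order the guardians form at most two runs, which contain at least $j-1$ disjoint adjacent pairs. By Lemma 4.1(d), each pair can be overestimated at cost $\sqrt2$. Hence every order has $\mathcal E(\sigma)\le(j-1)\sqrt2+2$. Let $j\to\infty$. ∎

Since the speed is $\sqrt N$, the budget needed for a given small error probability is asymptotically proportional to $\mathcal E^{-2}$. Under increasing load, the inability to reset therefore at most doubles the budget of a ranking.

For selection of the best action, the loss under any order can be computed exactly. Take $K=1$ and $G=\{b\}$, where $b$ is the unique minimizer of $f$ on $A$. Put $\Delta_j=f(j)-f(b)$ and $\Delta=\min_{j\ne b}\Delta_j$. If $b$ is run first, Theorem 4.3 gives the reset exponent $c_b\sqrt{t_b\Delta}$.

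**Theorem 4.4 (Selecting the best action).** If $b$ immediately follows $a$, then
$$\mathcal E(\sigma)=2\Big(t_b\min_{j\ne b}\Delta_j\Gamma_j\Big)^{1/2},\tag{14}$$
where
$$\Gamma_j=\Psi_b(\theta_a\wedge\theta_b)\quad(j\ne a),\qquad \Gamma_a=\int_0^{\theta_b}\Big(-\psi_b(u)-\frac{\lambda_b}{\lambda_a}\psi_a(u)^+\Big)^+du .$$

*Proof.* Put $q_a=t_b/t_a=\lambda_a/\lambda_b$, and $q_j=0$ for $j\ne a$. Suppose that $f^z(b)\ge f^z(j)$, and consider any decomposition of $z$ in (10). Let $x\le z_a$ be the area of $a$ assigned to the switch from $a$ to $b$. Then $z_b\ge t_b\Delta_j+q_jx$.

By Lemma 4.1(b) and (c), the two terms adjacent to block $b$ sum to at least $J^0_{ab}(x,t_b\Delta_j+q_jx)$. This value is attained by taking $z_a=x$, $z_b=t_b\Delta_j+q_jx$, and all other coordinates zero. Hence
$$\mathcal E(\sigma)=\min_{j\ne b}\ \inf_{x\ge0}J^0_{ab}(x,t_b\Delta_j+q_jx).\tag{15}$$

Fix $j$, and write $d=t_b\Delta_j$, $q=q_j$, and $s=\sqrt x$. The function
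$$sR_a(u)+\sqrt{d+qs^2}\,F_b(u)$$
is continuous, convex in $s\ge0$, and concave in $u$ on a compact interval. Under these conditions, Sion's minimax theorem [13] permits the interchange of $\inf_s$ and $\max_u$.

If $u\le\theta_a$, the infimum over $s$ is $\sqrt d\,F_b(u)$. If $u>\theta_a$, it is
$$\sqrt{d\{F_b(u)^2-R_a(u)^2/q\}}$$
when $qF_b(u)^2\ge R_a(u)^2$, and $-\infty$ otherwise.

For $q=0$, maximizing over $u$ gives $\sqrt d\,F_b(\theta_a\wedge\theta_b)$. For $q>0$, the square of the infimum, where it is finite, equals
$$4d\int_0^u\{-\psi_b(v)-\psi_a(v)^+/q\}\,dv .$$
The integrand is concave, vanishes at zero, and is initially positive. The largest value of the integral is therefore the integral of its positive part, which is $\Gamma_a$. ∎

**Corollary 4.3 (The loss from a random order is unbounded).** Let $a$ have the highest load in $A\setminus\{b\}$, and suppose that $\Delta_j=\Delta$ for some $j\ne a$. Under a uniformly random order,
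$$\frac{\mathcal E}{\mathcal E^{\rm res}}=\frac{F_b(\theta_a\wedge\theta_b)}{c_b}\le\frac{\theta_a\sqrt{2(\mu_b-\lambda_b)}}{c_b}.\tag{16}$$
With $b$ held fixed, this ratio tends to zero as $\rho_a\uparrow1$.

*Proof.* For every order, each coefficient in (14) is at least $\Psi_b(\theta_a\wedge\theta_b)$. Placing $a$ directly before $b$ attains this value together with the gap $\Delta$. As in Corollary 4.2, the random order has the smallest of these exponents. The inequality follows from $-\psi_b(u)\le(\mu_b-\lambda_b)u$, and (1) shows that $\theta_a\to0$ as $\rho_a\uparrow1$. ∎

The action $a$ in this corollary may have an arbitrarily large cost. It does harm by handing its backlog to the optimizer, which then loses to a third action.

### 4.5 How much warm-up is needed

We return to the multistage procedure. Sorting by load within stages does not control the switches between stages, because the heaviest action of one stage precedes the lightest action of the next. A warm-up repairs this. Put $\omega_0=\mathcal E^{\rm res}/\gamma_0$, where $\mathcal E^{\rm res}$ is the reset exponent of Theorem 4.2.

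**Theorem 4.5 (Warm-up on the square-root scale).**

(a) Deterministic warm-ups of $o(\sqrt N)$ arrivals leave $\mathcal E$ unchanged.

(b) If every switch has $\omega\ge\omega_0$, then $\mathcal E=\mathcal E^{\rm res}$ for every ordering rule.

(c) If each stage is run in nondecreasing order of load and the $L$ switches between stages have $\omega\ge\omega_0$, then $\mathcal E\ge\mathcal E^{\rm res}/\sqrt2$.

(d) In the setting of Theorem 4.4, suppose that $\rho_a>\rho_b$ and that $\Delta_j=\Delta$ for some $j\ne a$. A warm-up with coefficient $\omega$ before $b$ restores the reset exponent if and only if
$$\omega\ge\sqrt{t_b\Delta}\ \min_{0<u\le\theta_a}\frac{c_b-F_b(u)}{\gamma_b(u)} .\tag{17}$$

*Proof.* (a) Such warm-ups have $\omega=0$.

(b), (c) Taking $u=u_0$ in (3) gives $H^\omega_{ab}\ge\omega\gamma_0$. Consider any decomposition in (10), and recall that all its terms are nonnegative. If $H$ attains the minimum in (4) at a switch with $\omega\ge\omega_0$, the total is already at least $\mathcal E^{\rm res}$.

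Otherwise, each such switch contributes $c_a\sqrt x+c_b\sqrt y$. In case (b), the total is then at least $I^{\rm res}(z)$. In case (c), Lemma 4.1(d) applies at the remaining switches, and the total is at least $I^{\rm res}(z)/\sqrt2$. Minimize over wrong plans and $z\in\mathcal C_\pi$.

(d) The proof of (15) remains valid with $J^\omega_{ab}$. Since this function is nondecreasing in $y$, the minimum over $j$ is attained at an action $j\ne a$ with gap $\Delta$. Because $\gamma_b$ is concave, the same minimax argument gives the exponent
$$\min\Big\{c_b\sqrt{t_b\Delta},\ \max_{0\le u\le\theta_a}\big[\sqrt{t_b\Delta}\,F_b(u)+\omega\gamma_b(u)\big]\Big\}.$$
This equals $c_b\sqrt{t_b\Delta}$ exactly when (17) holds. ∎

## 5. Numerical Illustration

We evaluate the formulas for the linear-cost $M/M/1$ benchmark of [1]. No simulation is involved. Actions are pairs $(\mu,p)\in[6.5,10]\times[3.5,7]$, with $\kappa_a=\mu$ and $\lambda(p)=10/(1+e^{p-4.1})$. For exponential work,
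$$\Psi_a(u)=\tfrac12\mu_au^2+\lambda_a\{u+\log(1-u)\}.$$

**Flat selection on the master grid.** The optimizer on the $17\times17$ grid is $b=(8.46875,3.71875)$, with $\theta_b\approx0.2984$. The heaviest action is $a=(6.5,3.5)$, with $\theta_a\approx0.00668$. Its cost is about $132.5$, against about $-11.28$ for $b$, and it is not the runner-up. Theorem 4.3 and Corollary 4.3 give the following values.

| Schedule | $\mathcal E/\sqrt{t_b\Delta}$ | Asymptotic budget relative to resets |
|---|---|---|
| Reset before each block | 0.421 | 1 |
| Increasing load | 0.421 | 1 |
| Uniformly random order | 0.0149 | about 790 |

The last column is a limit as the target error probability tends to zero. It does not predict error frequencies at the budgets simulated in [1].

**The first pruning stage.** On the $3\times3$ grid with $K=1$, the threshold is $\nu\approx-5.54$. The competitive guardians are $(10,3.5)$ and $(8.25,3.5)$, with loads about $0.646$ and $0.783$. Apart from $(6.5,3.5)$, every other action is lighter than both.

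By Theorem 4.3(a), an order attains the reset exponent exactly when these two guardians are not adjacent and neither directly follows $(6.5,3.5)$. The lexicographic order in $(\mu,p)$ has this property. Increasing load does not, since it places the two guardians side by side, although it keeps the guarantee of Theorem 4.3(b).

## 6. Discussion

**What the boundary terms show.** In [1], inherited congestion enters through the bias function $w^2/\{2(\mu-\lambda)\}$, evaluated at the ends of a block. This term is typically bounded, but it is of order $N$ when the inherited workload is of order $\sqrt N$. That event has probability of the same logarithmic order as a ranking error. This explains why a term that is negligible for consistency can determine the error exponent. It also explains why a warm-up of a fixed or logarithmic number of relaxation times does not change the exponent.

**Ordering without knowing the model.** Sorting by load uses neither the objective values nor the shape of the work distribution. If arrival rates are unknown, a pilot of $\lceil N^{3/4}\rceil$ arrivals per action sorts distinct loads correctly except with probability $Ce^{-N^{3/4}/C}$. This is negligible at speed $\sqrt N$. The guarantees therefore remain valid if the main run begins when the queue first empties after the pilot.

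**Scope and limitations.** The results are logarithmic asymptotics for a fixed hierarchy, one server, Poisson arrivals, and work satisfying Cramér's condition. They do not cover the multiserver or lognormal experiments of [1], or orders chosen within a stage from the observed workload. They compare schedules for the direct estimator and make no claim that this estimator is optimal.

## 7. Conclusion

On a persistent queue, the order in which controls are tried is part of the statistical design. A busy period that crosses a switch has the explicit cost (3), and this cost determines the error exponent of Top-$K$ coarse-to-fine search. Randomizing the order gives the worst exponent. For a single ranking, increasing load is optimal when a unique best control is sought, and it has the best possible worst-case guarantee for guardian retention. A warm-up of order $\sqrt N$ between stages extends that guarantee to the complete procedure.
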